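\documentclass[aps,reprint,pra,amsmath,amssymb,floatfix]{revtex4-2}

\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rvar}{R_{\mathrm{var}}}
\newcommand{\Rpost}{R_{\mathrm{post}}}

\allowdisplaybreaks

\begin{document}

\title{Post-variational quantum neural networks are universal at quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Post-variational quantum neural networks replace a trainable circuit by fixed circuits and a trainable classical layer. We determine how many shots this replacement costs. For every distribution of input states, one fixed single-copy measurement followed by a linear layer competes with variational models of any depth on every regression task. With $t$ shots against their $s$, its mean squared error is larger by at most a factor $(1+O(t^{-1/2}))(1+\sqrt{1+s^2/t})/2$, whatever the number of qubits. This factor is optimal, even among adaptive measurements with nonlinear post-processing. For measurements on $c$ copies at a time, the same law holds with $c^2t$ under the square root. As the universal measurement can be expensive to implement, we also give two constructions that use only circuits of a given $n$-qubit Ansatz. With a nonlinear layer, $O(n/\epsilon^2)$ fixed circuits reproduce every parameter setting to error $\epsilon$, which is optimal. With a linear layer, $O(T\log T)$ efficiently chosen circuits suffice whenever the Ansatz can be trained on arbitrary labels with $T$ shots.
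\end{abstract}

\maketitle

\section{Introduction}

Variational quantum neural networks~\cite{cerezo2021,mitarai2018} learn by tuning a circuit that acts on encoded data before it is measured. The tuning needs a feedback loop between a quantum and a classical computer, and it can stall on barren plateaus~\cite{mcclean2018}. Huang and Rebentrost~\cite{huang2023post} proposed to remove the loop by running fixed circuits and placing all trainable parameters in a classical layer. They gave heuristics for choosing the circuits, observed that $4^n$ observables always suffice on $n$ qubits, and hoped that polynomially many would suffice approximately. Their work leaves two questions open: how much is lost by fixing the circuits, and how the circuits should be chosen.

Several results suggest that the loss is exponential. Linear models can need exponentially many features to express a small Ansatz~\cite{jerbi2023}. Single-copy measurements need exponentially many shots to predict general observables of a worst-case state~\cite{huang2020,chen2021}. Protocols that measure first and learn later fail on some sampling tasks that trainable measurements solve easily~\cite{gyurik2023}.

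Positive results come from averaging over the inputs, as test error does. Every bounded observable has a low-degree approximation on locally flat distributions~\cite{huang2023learning} and on non-classical product distributions~\cite{chen2024product}. For an arbitrary known distribution, a theorem of Mishra, Lami and Wilde~\cite{mishra2025} implies that one joint measurement of $N$ copies predicts any bounded observable with mean squared error $O(1/N)$. This fact underlies recent progress in shadow tomography~\cite{grewal2026,jeronimo2026}. These results need either special data or a measurement entangled across all copies. A post-variational network must handle general data, and it measures one copy at a time.

In this work, we show that the loss in shots is quadratic for every data distribution. One fixed measurement and a linear layer, given $s^2$ shots, come within a factor $(1+\sqrt2)/2+o(1)$ of the error of the best $s$-shot variational model on every task. The bound involves no dimension, depth, locality or shadow norm. We find the optimal factor for all shot budgets, including its leading constant, and we find how it improves when several copies are measured together. We then turn to the choice of circuits and give two selection rules that stay within a given Ansatz. The second runs in polynomial time whenever the variational optimizer does. Table~\ref{tab:results} summarizes the results.

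The main technical step concerns the pretty good measurement on a single copy. Its usual estimate is biased, and repetition does not remove the bias. We show that the bias is described by a reversible Markov operator, and that the shot noise of every observable controls its weight on the small eigenvalues of this operator. A regularized inverse can therefore be applied in the classical layer. The matching lower bound comes from a Fisher information inequality for anticommuting observables.

\begin{table*}
\caption{Three ways to replace a variational model on $n$ qubits by a post-variational one. Here $s$ is the number of shots per variational prediction, $\epsilon$ is the approximation error, and $T$ is the number of labeled shots used in variational training.}
\label{tab:results}
\begin{ruledtabular}
\begin{tabular}{lllll}
 & Fixed quantum part & Classical layer & Assumption on the model & Efficient\\
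\colrule
Theorems~\ref{thm:universal}, \ref{thm:optimal} & One measurement, $\Theta(s^2)$ shots & Linear & None & Not in general\\
Theorem~\ref{thm:greedy} & $\Theta(n/\epsilon^2)$ Ansatz circuits & Nonlinear & None & Quantum part only\\
Theorem~\ref{thm:noise} & $O(T\log T)$ Ansatz circuits & Linear & Trainable on arbitrary labels & If the optimizer is\\
\end{tabular}
\end{ruledtabular}
\end{table*}

\section{Preliminaries}

\subsection{Notations}

An \emph{ensemble} consists of a distribution $\mu$ of inputs $x$ and an $n$-qubit state $\rho(x)$ for each input. The states may be mixed or entangled, and $\mu$ may be the uniform distribution on a dataset. For real functions of $x$ we write $\langle f,g\rangle=\E_{x\sim\mu}f(x)g(x)$, and $\|f\|_1$ and $\|f\|_2$ denote the $L^1(\mu)$ and $L^2(\mu)$ norms. The spectral norm of an operator is $\|O\|$. A Hermitian $O$ has output function and mean shot noise
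\begin{equation}
f_O(x)=\tr(O\rho(x)),\qquad V(O)=\E\tr(O^2\rho(x))-\|f_O\|_2^2 ,
\end{equation}
so that $V(O)\le\|O\|^2$. An Ansatz $U(\theta)$ defines the observables $O_\theta=U^\dagger(\theta)OU(\theta)$, and we abbreviate $f_{O_\theta}$ to $f_\theta$.

\subsection{Pretty good measurement}

Fix a block size $c\ge1$, and let $\tau(x)=\rho(x)^{\otimes c}$ and $\bar\tau=\E\tau(x)$. The pretty good measurement~\cite{hausladen1994,barnum2002} returns a point $z$ of the input space and has effects
\begin{equation}
\bar\tau^{-1/2}\tau(z)\bar\tau^{-1/2}\,\mu(dz).
\label{eq:pgm}
\end{equation}
Inverses are taken on the support of $\bar\tau$, which contains the support of almost every $\tau(x)$. The measurement depends on the ensemble and not on any labels. We define the operator $K$ on $L^2(\mu)$ by
\begin{equation}
(Kg)(x)=\E[\,g(z)\mid x\,],
\end{equation}
where $z$ is the outcome obtained on $\tau(x)$.

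\section{Universal post-variational strategies}

\subsection{Problem setting}

We wish to predict a real label $y$ from copies of $\rho(x)$. As in Ref.~\cite{huang2023post}, the classical layer sees only measurement outcomes. Let $h(x)=\E[y\mid x]$ be the \emph{target}. The mean squared error of a prediction $\hat y$ is its \emph{risk} $\E(\hat y-h(x))^2$ plus a label noise term common to all models. Expectations run over both inputs and outcomes.

A variational model measures an observable on $s$ copies and averages the results. The best risk that it can have is
\begin{equation}
\Rvar(h,s)=\inf_{O}\left\{\|h-f_O\|_2^2+\frac{V(O)}{s}\right\}.
\end{equation}
The infimum is over all Hermitian operators, so this benchmark grants unlimited depth and perfect training. Ancillas do not improve it, since no measurement with mean operator $O$ has smaller variance than $O$ itself.

\begin{definition}
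A \emph{$(c,t)$-strategy} measures $t$ blocks of $c$ copies of $\rho(x)$ and applies a classical function to the outcome. The measurement is separable across blocks. It may depend on the ensemble, but only the classical function may depend on the target.
\end{definition}

Separable means that, after refining the outcomes, every effect is a tensor product of positive operators. This allows each block to be measured in a way that depends on earlier outcomes. The case $c=1$ is that of single-copy measurements.

\subsection{One measurement for all tasks}

Our strategy is of the simplest kind. It applies the measurement in Equation~\ref{eq:pgm} to each block, obtains $z_1,\dots,z_t$, and predicts
\begin{equation}
\hat y=\frac1t\sum_{\ell=1}^t g_h(z_\ell),\qquad g_h=\frac{tK}{I+(t-1)K^2}\,h.
\label{eq:head}
\end{equation}
This is a post-variational network with a single circuit. Its features are the outcome frequencies, its weights are the values of $g_h$, and its risk is a convex quadratic function of the weights. Let $\Rpost(h)$ be the risk of Equation~\ref{eq:head}, and define
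\begin{equation}
\Lambda(u)=\frac{1+\sqrt{1+u^2}}{2}.
\end{equation}

\begin{theorem}[Universality of a fixed measurement]\label{thm:universal}
For every ensemble, every target $h\in L^2(\mu)$, and all integers $s,c,t\ge1$,
\begin{equation}
\Rpost(h)\le\left(1+\frac4{\sqrt t}\right)\Lambda\!\left(\frac{s}{c\sqrt t}\right)\Rvar(h,s).
\label{eq:oracle}
\end{equation}
In particular, every Hermitian $O$ satisfies
\begin{equation}
\Rpost(f_O)\le\left(1+\frac4{\sqrt t}\right)\frac{V(O)}{2c\sqrt t}.
\label{eq:reproduce}
\end{equation}
\end{theorem}

The proof is a spectral comparison of the two risks and is given in Appendix~\ref{app:upper}. The target need not be expressible by any circuit. For $c=1$ the factor in Equation~\ref{eq:oracle} tends to $1$ as $t/s^2$ grows. Since $g_{f_O}$ is linear in $O$, a change of the variational parameters becomes a change of the classical weights alone.

\subsection{Optimality}

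Neither adaptivity nor a nonlinear classical layer improves Theorem~\ref{thm:universal} to leading order.

\begin{theorem}[Cost of fixing the measurement]\label{thm:optimal}
For all integers $s,c,t\ge1$ there is an ensemble on which every $(c,t)$-strategy has, for some target $h$, a positive risk of at least
\begin{equation}
\left(1+\frac1{c\sqrt t}\right)^{-1}\Lambda\!\left(\frac{s}{c\sqrt t}\right)\Rvar(h,s).
\end{equation}
There is also an ensemble on which every $(c,t)$-strategy has risk at least $1/(2c\sqrt t+4)$ on $f_P$ for some Pauli observable $P$. For $c=1$, both bounds hold for ensembles of pure states, up to a factor arbitrarily close to $1$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two theorems determine the number of copies needed to reproduce all observables with $\|O\|\le1$ to root-mean-square error $\epsilon$ on the worst ensemble. It is $(1/4+o(1))\epsilon^{-4}$ for single-copy measurements, and
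\begin{equation}
\Theta\!\left(\frac1{c\,\epsilon^4}\right)\qquad\text{for }1\le c\le\epsilon^{-2}.
\end{equation}
The variational rate $\epsilon^{-2}$ is thus recovered only when a constant fraction of all the copies is measured jointly.

\subsection{Training without a feedback loop}

Equation~\ref{eq:head} uses the true target. We next show that the same measurement collects enough information to train any Ansatz from finitely many examples. Let the label take values in a finite set $\mathcal Y$. A classifier is a measurement $\{E^\theta_y\}_{y\in\mathcal Y}$, and its accuracy is $\E\tr(E_y^\theta\rho(x))$.

\begin{corollary}[Loss landscape from one copy per example]\label{cor:train}
Let $\Theta$ be a finite set of classifiers. Apply Equation~\ref{eq:pgm} with $c=1$ to a single copy of each of $O(\epsilon^{-4}\log(2|\Theta|/\delta))$ independent labeled examples. With probability $1-\delta$, the outcomes and labels yield estimates of the accuracies of all $\theta\in\Theta$ to within $\epsilon$.
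\end{corollary}

For an Ansatz with $k$ Pauli rotations, a grid on the angles has $\log|\Theta|=O(k\log(k/\epsilon))$. The bound depends on neither $n$ nor $|\mathcal Y|$.

Knowledge of the ensemble is needed only up to a bounded density ratio: if the true input distribution is at most $C\mu$, the risk grows by a factor of at most $C$. It is not needed at all if we average over the quantum neurons of a network instead of over its inputs.

\begin{corollary}[Fixed readout for unknown data]\label{cor:free}
Let $O_1,\dots,O_m$ be observables of norm at most $1$, and let $t\ge1$. There is a single-copy measurement with outcomes in $\mathbb R^m$ such that, for every state $\rho$, the mean $\bar z$ of $t$ outcomes satisfies
\begin{equation}
\frac1m\sum_{j=1}^m\E\big(\bar z_j-\tr(O_j\rho)\big)^2\le\frac{1+5/\sqrt t}{2\sqrt t}.
\end{equation}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

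\subsection{Comparisons with earlier protocols}

Suppose that each input qubit is an independent, uniformly random Pauli eigenstate. Then Equation~\ref{eq:pgm} with $c=1$ is the random Pauli measurement, and $Kf_P=3^{-L}f_P$ for a Pauli observable of weight $L$. Equation~\ref{eq:head} approaches the classical shadow estimator~\cite{huang2020} when $9^L\ll t$ and suppresses $P$ when $9^L\gg t$. The truncation to local observables in Refs.~\cite{huang2023post,huang2023learning} is therefore one case of a general rule, in which the spectrum of $K$ takes the place of locality. For any product ensemble, the measurement factorizes over the qubits.

The separation of Gyurik, Molteni and Dunjko~\cite{gyurik2023} asks for samples from a measurement with exponentially many outcomes. Our result shows that a large label set is essential, even against fixed single-copy measurements. Indeed $\sum_yV(E_y)\le1$, so Equation~\ref{eq:reproduce} estimates the vector of outcome probabilities with mean squared Euclidean error $O(t^{-1/2})$. After projection onto the simplex, $O(|\mathcal Y|^2/\epsilon^4)$ shots give mean total variation error $\epsilon$.

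That the pretty good measurement serves many questions at once was used in Refs.~\cite{konig2008,boddu2023,grewal2026,jeronimo2026}. The collective bound of Refs.~\cite{mishra2025,grewal2026} is the case $t=1$ of Equation~\ref{eq:reproduce}, with a slightly better constant, and it is vacuous on a single copy. Corollary~\ref{cor:free} is a single-copy counterpart of Proposition~2.2 of Ref.~\cite{grewal2026}, obtained by the same minimax step. Diagonalizing the shot noise of a given linear readout is the method of Ref.~\cite{hu2023}. Our lower bound follows the approach of Gill and Massar~\cite{gill2000}. An $\epsilon^{-4}$ barrier is also known for the different task of estimating all Pauli observables of a worst-case state~\cite{chen2024pauli}.

\section{Design principles for selecting fixed circuits}

The universal measurement may need a large circuit. We now ask for fixed circuits taken from the Ansatz itself, so that they run on the same hardware. Throughout this section $\|O_\theta\|\le1$.

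With a linear layer and no further assumption, this is impossible. A small Ansatz can express exponentially many orthonormal parity functions, and no space of polynomial dimension approximates them all~\cite{jerbi2023}. We show that either a nonlinear layer or trainability removes the obstruction.

\subsection{Greedy selection}

Given a list $\theta_1,\dots,\theta_m$, let $Q_j$ be the mean of $s$ shots of $O_{\theta_j}$ on $\rho(x)$. The classical layer starts from $\omega_0=I/2^n$ and computes the density matrices
\begin{equation}
\begin{aligned}
\omega_j&\propto\exp\big(\ln\omega_{j-1}+\beta_jO_{\theta_j}\big),\\
\beta_j&=\eta\,\big(Q_j-\tr(O_{\theta_j}\omega_{j-1})\big),
\end{aligned}
\end{equation}
with $\eta=s\epsilon^2/(1+s\epsilon^2)$. Its output at parameter $\theta$ is $\tr(O_\theta\omega_m)$. We build the list by appending any $\theta$ whose output still has risk above $\epsilon^2$ on the target $f_\theta$.

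\begin{theorem}[Linearly many circuits determine an Ansatz]\label{thm:greedy}
For every ensemble and every family $\{O_\theta\}$, the construction stops with
\begin{equation}
m\le\frac{2n\ln2}{\epsilon^2}\left(1+\frac1{s\epsilon^2}\right),
\end{equation}
and then $\E(\tr(O_\theta\omega_m)-f_\theta(x))^2\le\epsilon^2$ for every $\theta$.

Conversely, let $n$ be even and $2^{-n/4}\le\epsilon\le1/9$. There are an ensemble and a family of Pauli observables for which any fixed list from the family, with any classical layer, needs $\Omega(n/\epsilon^2)$ members and $\Omega(n/\epsilon^4)$ shots in total to meet this guarantee.
\end{theorem}

The choice $s=\lceil\epsilon^{-2}\rceil$ attains both lower bounds. The number of circuits is independent of the depth and of the number of parameters. This confirms the hope of Ref.~\cite{huang2023post} for polynomially many observables, provided that the layer is nonlinear. The proof, in Appendix~\ref{app:greedy}, uses the matrix multiplicative weights update from online state learning~\cite{aaronson2018}. There the list depends on the state, while a random list~\cite{aaronson2007} covers most observables. Averaging the potential over the data gives one list that is shared by all inputs and covers every $\theta$.

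\subsection{Selection by training on noise}

We finally show that choosing circuits for a linear layer is no harder than variational training. Let each $O_\theta$ have eigenvalues $\pm1$, and let the labels be $y=\pm1$ with conditional mean $\psi(x)\in[-1,1]$.

\begin{definition}
A \emph{label query} at $\theta$ draws a fresh example, measures $O_\theta$ once, and returns the outcome times the label. An \emph{optimizer} makes $T$ adaptive label queries. It may also use any randomness, computation, and experiments on separate unlabeled inputs. Let $P_\psi$ be the law of everything it observes. It \emph{detects} a function $f$ with values in $[-1,1]$ \emph{at level $\epsilon$} if $P_\psi$ and $P_0$ have total variation distance at least $1/3$ for every $\psi$ with $\langle\psi,f\rangle\ge\epsilon$.
\end{definition}

The linear, squared and logistic losses depend on the labels only through $\langle\psi,f_\theta\rangle$, which is the mean of a label query. Their parameter-shift gradients~\cite{mitarai2018} can therefore be estimated in this model.

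Detection asks less than finding a global minimum. Suppose that, whenever some $f_\theta$ has correlation at least $\epsilon$ with the labels, an optimizer finds parameters with correlation at least $\gamma>0$ with probability $2/3$. After $O(\gamma^{-2})$ further queries to check its answer, it detects every $f_\theta$ at level $\epsilon$.

Our selection rule is to run the optimizer with fair coins in place of the answers, and to record one of its $T$ queries uniformly at random. Each circuit comes from an independent run. No labels are used.

\begin{theorem}[Trainable models are post-variational]\label{thm:noise}
Select $m=\lceil18T\ln(12T/\delta)\rceil$ circuits by this rule. With probability at least $1-\delta$, every $f$ that the optimizer detects at level $\epsilon$ satisfies
\begin{equation}
\min_{\alpha\in\mathbb R^m,\ \|\alpha\|_2\le1}\Big\|f-\sum_{j=1}^m\alpha_jf_{\theta_j}\Big\|_1\le2\epsilon.
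\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:noise}. Suppose that the whole Ansatz is detected, and take a convex loss that is $1$-Lipschitz in the output, such as the absolute or the logistic loss. The optimum of the convex program over $\alpha$ then exceeds the \emph{global} variational optimum by at most $2\epsilon$, for every labeling. The constraint $\|\alpha\|_2\le1$ is the one under which Ref.~\cite{huang2023post} bounds the propagation of shot noise.

A converse also holds. If $f$ has such an approximation and $\langle\psi,f\rangle\ge3\epsilon$, then $\sum_j\langle\psi,f_{\theta_j}\rangle^2\ge\epsilon^2$, which polynomially many queries reveal. Detectability and the existence of a small linear network with bounded weights are thus equivalent up to polynomial factors.

Theorem~\ref{thm:noise} gives a general form, for supervised learning, of the link between trainability and classical surrogates examined case by case in Ref.~\cite{cerezo2023}. Its proof uses the duality between $L^1$ approximation and agnostic statistical query learning~\cite{dachman2015}. Related classical reductions to linear models appear in Refs.~\cite{daniely2019,karchmer2025}.

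\section{Discussion}

In this work, we compared trainable and fixed measurements on an arbitrary data distribution. For regression with averaged outputs, training the measurement saves at most a square root in the number of shots, and on some data it saves exactly that much. A superpolynomial advantage of such models over all post-variational ones must come from another source. The candidates are computational cost, ignorance of the input distribution, or a need for superpolynomially small error.

Theorem~\ref{thm:universal} counts shots. Its measurement may need exponentially many gates and weights, and the selection and classical layer of Theorem~\ref{thm:greedy} may need exponential time. Theorem~\ref{thm:noise} is efficient, but it assumes that training succeeds on all labelings that correlate with the model, including noisy ones. Our results also treat the encoding as fixed, and do not cover circuits that interleave encoding with trainable gates.

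The main question left open is whether, for an Ansatz of polynomial size, one fixed circuit of polynomial size and a linear layer can achieve a number of shots independent of the dimension.

\onecolumngrid
\appendix

\section{Derivation of the universality bound}
\label{app:upper}

We first relate the shot noise of an observable to the spectrum of $K$.

\begin{lemma}[Spectral weight of an observable]\label{lem:spectral}
The outcome $z$ has marginal law $\mu$. The operator $K$ is self-adjoint, has finite rank, and has spectrum in $[0,1]$. Let $e_i$ be an orthonormal eigenbasis of its range, with eigenvalues $\lambda_i>0$. For every Hermitian $O$ we can write $f_O=\sum_if_ie_i$, with
\begin{equation}
\sum_i\frac{f_i^2}{\lambda_i}\le\|f_O\|_2^2+\frac{V(O)}c .
\label{eq:source}
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(x)=\bar\tau^{-1/4}\tau(x)\bar\tau^{-1/4}$. Given $x$, the outcome has density $\tr(\phi(x)\phi(z))$ with respect to $\mu$. This density is symmetric in $x$ and $z$, so $z$ has law $\mu$. Jensen's inequality then gives $\|Kg\|_2\le\|g\|_2$.

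Equip the Hermitian matrices with the trace inner product, and define a map $\Phi$ into $L^2(\mu)$ by $(\Phi A)(x)=\tr(A\phi(x))$. Then $K=\Phi\Phi^*$. Hence $K$ is positive semidefinite and has the same finite-dimensional range as $\Phi$.

Let $\bar O$ be the average of $O$ over the $c$ copies, and set $A=\bar\tau^{1/4}\bar O\bar\tau^{1/4}$. Then $(\Phi A)(x)=\tr(\bar O\tau(x))=f_O(x)$, so $f_i=\tr(A\,\Phi^*e_i)$. The matrices $\Phi^*e_i/\sqrt{\lambda_i}$ are orthonormal. In an eigenbasis of $\bar\tau$ with eigenvalues $p_a$, Bessel's inequality gives
\begin{equation}
\sum_i\frac{f_i^2}{\lambda_i}\le\tr A^2=\sum_{a,b}\sqrt{p_ap_b}\,|\bar O_{ab}|^2\le\sum_{a,b}\frac{p_a+p_b}2|\bar O_{ab}|^2=\tr(\bar\tau\bar O^2).
\end{equation}
The copies are independent given $x$, so $\tr(\bar\tau\bar O^2)=\|f_O\|_2^2+V(O)/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Write $h=h_\perp+\sum_ih_ie_i$ with $Kh_\perp=0$, and put $s'=s/c$. Equation~\ref{eq:source} says that $V(O)/s\ge\sum_if_i^2(1-\lambda_i)/(s'\lambda_i)$. Minimizing over each $f_i$ separately, we obtain
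\begin{equation}
\Rvar(h,s)\ge\|h_\perp\|_2^2+\sum_i\min_{f_i}\left[(h_i-f_i)^2+\frac{1-\lambda_i}{s'\lambda_i}f_i^2\right]
=\|h_\perp\|_2^2+\sum_ih_i^2\,\frac{1-\lambda_i}{1-\lambda_i+s'\lambda_i}.
\label{eq:varspec}
\end{equation}

For any weights $g$, the prediction $t^{-1}\sum_\ell g(z_\ell)$ has conditional mean $Kg$. Since $z$ has law $\mu$, its risk is
\begin{equation}
\|Kg-h\|_2^2+\frac{\|g\|_2^2-\|Kg\|_2^2}t .
\label{eq:biasvar}
\end{equation}
Let $\Delta_i=1-\lambda_i^2+t\lambda_i^2$. Substituting $g_h=\sum_i(t\lambda_i/\Delta_i)h_ie_i$ gives
\begin{equation}
\Rpost(h)=\|h_\perp\|_2^2+\sum_ih_i^2\,\frac{(1-\lambda_i^2)^2+t\lambda_i^2(1-\lambda_i^2)}{\Delta_i^2}
=\|h_\perp\|_2^2+\sum_ih_i^2\,\frac{1-\lambda_i^2}{\Delta_i}.
\label{eq:postspec}
\end{equation}

The coefficient of $h_i^2$ in Equation~\ref{eq:postspec} is that in Equation~\ref{eq:varspec} multiplied by $F(\lambda_i)$, where
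\begin{equation}
F(\lambda)=\frac{1-\lambda^2+s'\lambda(1+\lambda)}{1-\lambda^2+t\lambda^2}.
\end{equation}
Set $a=\sqrt{1-\lambda^2}$, $b=\sqrt t\lambda$ and $u=s'/\sqrt t$. On $[0,1]$ we have $\lambda(1+\lambda)=\lambda(1-\lambda^2)+\lambda^2(1+\lambda)\le\lambda a+2\lambda^2$. Therefore
\begin{equation}
F(\lambda)\le\frac{a^2+uab}{a^2+b^2}+\frac{2s'}t\le\Lambda(u)+\frac{2u}{\sqrt t}\le\left(1+\frac4{\sqrt t}\right)\Lambda(u).
\label{eq:rayleigh}
\end{equation}
Here we used that $\Lambda(u)$ is the largest eigenvalue of $\left(\begin{smallmatrix}1&u/2\\u/2&0\end{smallmatrix}\right)$ and that $u\le2\Lambda(u)$. The last expression is at least $1$, so it also covers the term $\|h_\perp\|_2^2$. This proves Equation~\ref{eq:oracle}. For Equation~\ref{eq:reproduce}, use $\Rvar(f_O,s)\le V(O)/s$ and let $s\to\infty$.
\end{proof}

\section{Derivation of the lower bound}
\label{app:lower}

Let $\gamma_1,\dots,\gamma_q$ be pairwise anticommuting Pauli observables on $n\ge q/2$ qubits, where $q\ge2$, and write $\gamma(v)=\sum_jv_j\gamma_j$. For a unit vector $x\in\mathbb R^q$, the operators $P_\pm=(I\pm\gamma(x))/2$ are projectors of rank $r=2^{n-1}$. Our ensemble has $x$ uniform on the unit sphere and $\rho(x)=P_+/r$. The targets are $f_{\gamma_j}(x)=x_j$. Below, $\nabla$ is the gradient along the sphere and $|\cdot|$ is the Euclidean norm. For continuous outcomes, sums over $z$ are read as integrals of densities.

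\begin{lemma}[Fisher information of separable measurements]\label{lem:fisher}
Let $p_z(x)$ be the outcome probabilities of a measurement whose effects are products $E_z=E_{z,1}\otimes\dots\otimes E_{z,t}$ of positive operators on the blocks. Then, for every $x$,
\begin{equation}
\sum_{z:\,p_z(x)>0}\frac{|\nabla p_z(x)|^2}{p_z(x)}\le c^2t.
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be a unit vector orthogonal to $x$. Then $\gamma(v)P_+=P_-\gamma(v)$, and the derivative of $\rho$ along $v$ is $\gamma(v)/(2r)=(\gamma(v)\rho+\rho\gamma(v))/2$. If $\Gamma$ is the sum of $\gamma(v)$ over the $c$ copies, it follows that $\partial_v\tau=(\Gamma\tau+\tau\Gamma)/2$. For $E\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}
\tr(E\,\partial_v\tau)^2\le\tr(E\tau)\tr(E\,\Gamma\tau\Gamma).
\end{equation}
Let $\Pi_0=P_+^{\otimes c}$, and let $\Pi_1$ project onto the subspace where exactly one copy lies in the range of $P_-$. The range of $\Gamma\Pi_0$ lies in that of $\Pi_1$. Also $\Pi_0\Gamma^2\Pi_0=c\,\Pi_0$, because $P_+\gamma(v)P_+=0$. Thus $\Gamma\tau\Gamma\preceq W:=c\,r^{-c}\Pi_1$, and $\tr W=c^2$. As $W$ does not depend on $v$, we may maximize over $v$ to obtain
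\begin{equation}
|\nabla\tr(E\tau)|^2\le\tr(E\tau)\tr(EW).
\label{eq:oneblock}
\end{equation}

Now write $p_z=\prod_\ell p_{z,\ell}$ with $p_{z,\ell}=\tr(E_{z,\ell}\tau)$. When $p_z>0$,
\begin{equation}
\frac{|\nabla p_z|^2}{p_z}\le\sum_\ell\tr(E_{z,\ell}W)\prod_{k\ne\ell}p_{z,k}+\sum_{\ell\ne\ell'}\nabla p_{z,\ell}\cdot\nabla p_{z,\ell'}\prod_{k\ne\ell,\ell'}p_{z,k}.
\end{equation}
When $p_z=0$, some $p_{z,k}$ vanishes, and so does its gradient by Equation~\ref{eq:oneblock}. The second sum is then zero and the first is nonnegative. We may therefore sum the right side over all $z$. Each term is linear in $E_z$, and $\sum_zE_z=I$. The first sum contributes $t\tr W=c^2t$. The second contributes zero, since $\tr\partial_v\tau=0$ for every $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Refine the measurement into product effects. Let $\hat x_j(z)$ be the prediction for the target $x_j$, which we may clip to $[-1,1]$. Put $a=q-1$ and $w=c\sqrt t$.

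We use a van Trees argument on the sphere. Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-a$. Integration by parts thus gives, for every fixed $\xi\in\mathbb R^q$,
\begin{equation}
\int\xi\cdot\nabla p_z\,d\mu=\int\nabla(\xi\cdot x)\cdot\nabla p_z\,d\mu=a\int(\xi\cdot x)\,p_z\,d\mu.
\end{equation}
Let $S=\nabla\ln p_z(x)-ax$. Taking $\xi=\hat x(z)$ and summing over $z$ shows that $\E[\hat x\cdot S]=0$. Since the gradient is orthogonal to $x$, we have $x\cdot S=-a$, and Lemma~\ref{lem:fisher} gives $\E|S|^2\le w^2+a^2$. Hence $\E[(\hat x-x)\cdot S]=a$, and the Cauchy--Schwarz inequality yields $\E|\hat x-x|^2\ge a^2/(a^2+w^2)$. Some coordinate $j$ therefore has
\begin{equation}
\E(\hat x_j-x_j)^2\ge\frac1q\,\frac{a^2}{a^2+w^2}.
\label{eq:lower}
\end{equation}
For $a=\lceil w\rceil$ this is at least $1/(2q)\ge1/(2w+4)$, which is the second claim.

For the first claim, we test the observables $\kappa\gamma_j$. Since $\E x_j^2=1/q$ and $V(\gamma_j)=a/q$,
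\begin{equation}
\Rvar(x_j,s)\le\min_{\kappa}\frac1q\left[(1-\kappa)^2+\frac{\kappa^2a}s\right]=\frac1q\,\frac a{a+s}.
\label{eq:varupper}
\end{equation}
The ratio of the bounds in Equations~\ref{eq:lower} and~\ref{eq:varupper} is
\begin{equation}
G(a)=\frac{1+s/a}{1+w^2/a^2}=\frac{a^2+uaw}{a^2+w^2},\qquad u=\frac sw .
\end{equation}
This is the Rayleigh quotient of Equation~\ref{eq:rayleigh}. It equals $\Lambda(u)$ at $a_*=2\Lambda(u)w/u\ge w$. Choose $a=\lceil a_*\rceil$, so that $a_*\le a\le(1+1/w)a_*$. The first expression for $G$ then shows that $G(a)\ge\Lambda(u)/(1+1/w)$.

Finally, let $c=1$, and replace $\rho(x)$ by a Haar-random pure state in the range of $P_+$, regarded as part of the input. As $P_+\gamma_jP_+=x_jP_+$, the targets and Equation~\ref{eq:varupper} are unchanged. Refine each effect to the form $\bigotimes_\ell|\varphi_\ell\rangle\langle\varphi_\ell|$, and let $M$ be the Gram matrix of the vectors $P_+|\varphi_\ell\rangle$. By the formula for Haar moments, the probability of this outcome given $x$ is
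\begin{equation}
\frac{\per M}{r(r+1)\cdots(r+t-1)}\ge\left(1-\frac{t^2}r\right)\prod_\ell\frac{M_{\ell\ell}}r=\left(1-\frac{t^2}r\right)p_z(x).
\end{equation}
Here, as in Ref.~\cite{chen2021}, we used the inequality $\per M\ge\prod_\ell M_{\ell\ell}$ for positive semidefinite $M$~\cite{marcus1963}. The loss is a nonnegative function of $x$ and $z$, so Equation~\ref{eq:lower} holds up to the factor $1-t^2/r$. Adding qubits brings this factor arbitrarily close to $1$.
\end{proof}

\section{Derivation of the training and readout bounds}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
We use Equation~\ref{eq:head} with $c=1$, treating $t$ as a regularization parameter. Equation~\ref{eq:source} becomes $\sum_if_i^2/\lambda_i\le\tr(\bar\tau O^2)$. We also have $\Delta_i\ge\max(1,t\lambda_i^2)\ge\sqrt t\lambda_i$. Thus $g=g_{f_O}$ satisfies
\begin{equation}
\|Kg-f_O\|_2^2\le\sum_i\frac{f_i^2}{\Delta_i}\le\frac{\tr(\bar\tau O^2)}{\sqrt t},\qquad
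\|g\|_2^2=\sum_i\frac{t^2\lambda_i^2f_i^2}{\Delta_i^2}\le\sum_i\frac{tf_i^2}{\Delta_i}\le\sqrt t\,\tr(\bar\tau O^2).
\end{equation}
Fix a classifier $\{E_y\}$ and let $g_y$ be the weights for $O=E_y$. Note that $\sum_y\tr(\bar\tau E_y^2)\le1$. An example with label $y$ and outcome $z$ yields the number $Z=g_y(z)$. Since $z$ and $y$ are independent given $x$,
\begin{equation}
\big|\E Z-\E\tr(E_y\rho(x))\big|^2\le\sum_y\|Kg_y-f_{E_y}\|_2^2\le\frac1{\sqrt t},\qquad \E Z^2\le\sum_y\|g_y\|_2^2\le\sqrt t .
\end{equation}
For $t=\lceil16/\epsilon^4\rceil$, the bias is at most $\epsilon/2$ and the variance is $O(\epsilon^{-2})$. The median-of-means estimator~\cite{lugosi2019} finds the mean of a variable of variance at most $v$ to within $\epsilon/2$, except with probability $\delta'$, from $O((1+v/\epsilon^2)\log(2/\delta'))$ samples. Take $\delta'=\delta/|\Theta|$ and apply a union bound. The same outcomes serve all classifiers.
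\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The measurements $\mathcal M$ with finitely many outcomes in $\mathbb R^m$ form a convex set. On a state $\rho$, let $b_j$ and $v_j$ be the first and second moments of the $j$th coordinate of the outcome, and let $o_j=\tr(O_j\rho)$. The error to be bounded is
\begin{equation}
R(\mathcal M,\rho)=\frac1m\sum_j\left[\left(1-\frac1t\right)b_j^2-2b_jo_j+o_j^2+\frac{v_j}t\right].
\end{equation}
It is convex in $\mathcal M$, because $b_j$ and $v_j$ are affine in $\mathcal M$, and it is a quadratic polynomial in $\rho$. The probability measures $\nu$ on states form a weakly compact convex set, on which $\E_\nu R$ is linear and continuous. Fan's minimax theorem~\cite{fan1953} gives
\begin{equation}
\inf_{\mathcal M}\max_\rho R(\mathcal M,\rho)=\max_\nu\inf_{\mathcal M}\E_{\rho\sim\nu}R(\mathcal M,\rho).
\end{equation}
The average depends only on $\E_\nu\rho^{\otimes2}$, so by Carath\'eodory's theorem we may take $\nu$ to have finite support. For this ensemble, apply Equation~\ref{eq:pgm} and output the vector $(g_{f_{O_j}}(z))_j$. By Equation~\ref{eq:reproduce}, the right side is at most $(1+4/\sqrt t)/(2\sqrt t)$. Some $\mathcal M$ therefore meets the strictly larger bound that was claimed.
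\end{proof}

\section{Derivation of the bounds for greedy selection}
\label{app:greedy}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We track the mean relative entropy $D_j=\E D(\rho(x)\|\omega_j)$, which satisfies $D_j\ge0$ and $D_0\le n\ln2$. The Golden--Thompson inequality and Hoeffding's lemma give
\begin{equation}
\ln\tr\exp(\ln\omega_{j-1}+\beta_jO_{\theta_j})\le\ln\tr\big(\omega_{j-1}e^{\beta_jO_{\theta_j}}\big)\le\beta_j\tr(O_{\theta_j}\omega_{j-1})+\beta_j^2/2.
\end{equation}
With $\xi=f_{\theta_j}(x)-\tr(O_{\theta_j}\omega_{j-1})$, it follows that
\begin{equation}
D(\rho(x)\|\omega_{j-1})-D(\rho(x)\|\omega_j)\ge\beta_j\xi-\beta_j^2/2 .
\end{equation}
Given $x$ and the earlier shots, $\beta_j$ has mean $\eta\xi$ and second moment at most $\eta^2(\xi^2+1/s)$. The greedy choice ensures that $\E\xi^2>\epsilon^2$. Since $\eta\le1$ and $\eta(\epsilon^2+1/s)=\epsilon^2$,
\begin{equation}
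D_{j-1}-D_j\ge\left(\eta-\frac{\eta^2}2\right)\epsilon^2-\frac{\eta^2}{2s}=\frac{\eta\epsilon^2}2 .
\end{equation}
There are thus at most $2n\ln2/(\eta\epsilon^2)$ steps, which is the stated bound.

For the converse, choose $b=2^\ell$ with $1/(16\pi^2\epsilon^2)<b\le1/(8\pi^2\epsilon^2)$. The assumptions on $\epsilon$ give $0\le\ell\le n/2$. The input has independent coordinates $x_{i,r}$, for $1\le i\le n/2$ and $r\in\{0,1\}^\ell$, each with density $2\cos^2(\pi v)$ on $v\in[-1/2,1/2]$. This prior vanishes on the boundary and has Fisher information $4\pi^2$ along every unit vector. To prepare $\rho(x)$, write a uniformly random $r$ on $\ell$ qubits, put the $i$th of $n/2$ further qubits in the state $(I+x_{i,r}Z)/2$, and leave the rest in $|0\rangle$.

The family consists of the $nb/2$ observables $Z^a\otimes Z_i$ with $a\in\{0,1\}^\ell$. Their output functions are
\begin{equation}
f_{i,a}(x)=\frac1b\sum_r(-1)^{a\cdot r}x_{i,r}=\frac{u_{i,a}\cdot x}{\sqrt b},
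\end{equation}
where the vectors $u_{i,a}$ are orthonormal. Moving $x$ along $u_{i,a}$ changes only $f_{i,a}$. Suppose that the list spends $N$ shots on this observable. As $|f_{i,a}|\le1/2$, the whole record has Fisher information at most $4N/(3b)$ along $u_{i,a}$. The van Trees inequality~\cite{gill1995} bounds the mean squared error in $u_{i,a}\cdot x$ from below by the reciprocal of the sum of the two informations. The risk on $f_{i,a}$ is therefore at least $1/(4\pi^2b+4N/3)$. For this to be at most $\epsilon^2$, we need $N\ge3/(8\epsilon^2)$. This holds for each of the $nb/2=\Omega(n/\epsilon^2)$ observables.
\end{proof}

\section{Derivation of the bound for training on noise}
\label{app:noise}

We use the following concentration inequality.

\begin{theorem}[Intrinsic matrix Bernstein inequality~\cite{tropp2015}]\label{thm:bernstein}
Let $X_j$ be independent Hermitian random matrices with $\E X_j=0$ and $X_j\preceq I$. Let $B\succeq\sum_j\E X_j^2$. For $r\ge\sqrt{\|B\|}+1/3$,
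\begin{equation*}
\Pr\Big[\lambda_{\max}\Big(\sum_jX_j\Big)\ge r\Big]\le\frac{4\tr B}{\|B\|}\exp\left(-\frac{r^2/2}{\|B\|+r/3}\right).
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $\nu$ be the law of one selected parameter, and define the operator $C=\E_{\theta\sim\nu}f_\theta f_\theta^*$, so that $\langle\psi,C\psi\rangle=\E_\nu\langle\psi,f_\theta\rangle^2$. It is supported on the finite-dimensional span of the functions $f_\theta$, and $\tr C\le1$.

Suppose that $f$ is detected at level $\epsilon$, and let $|\psi|\le1$ with $\langle\psi,f\rangle\ge2\epsilon$. Then $P_{\psi/2}$ and $P_0$ are at distance at least $1/3$. Under $P_0$ the answers are fair coins. The relative entropy of a fair coin with respect to a sign of mean $v$ is $-\frac12\ln(1-v^2)$, which is at most $2v^2/3$ for $|v|\le1/2$. All other steps of the optimizer have the same conditional law in both experiments. Pinsker's inequality and the chain rule give
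\begin{equation}
\frac29\le D(P_0\|P_{\psi/2})\le\frac T6\langle\psi,C\psi\rangle,\qquad\text{and hence}\qquad\langle\psi,C\psi\rangle\ge\frac1T.
\label{eq:visible}
\end{equation}
If $\|C\|<1/T$, no such $\psi$ exists. Then $\|f\|_1<2\epsilon$ and $\alpha=0$ works. We may therefore assume that $\|C\|\ge1/T$.

Working in the span of the functions $f_\theta$, set
\begin{equation}
\lambda=\frac1{2T},\qquad u_j=(C+\lambda I)^{-1/2}f_{\theta_j},\qquad S=\E u_ju_j^*=C(C+\lambda I)^{-1}.
\end{equation}
Then $\|u_j\|_2^2\le2T$, $\tr S\le2T$ and $2/3\le\|S\|\le1$. The matrices $X_j=S-u_ju_j^*$ satisfy the conditions of Theorem~\ref{thm:bernstein} with $B=2TmS$. Since $m\ge44T$, we may take $r=m/2$. The failure probability is at most
\begin{equation}
12T\exp\left(-\frac{m^2/8}{2Tm+m/6}\right)\le12T\,e^{-m/(18T)}\le\delta.
\end{equation}
Outside the failure event, $\sum_ju_ju_j^*\succeq m(S-I/2)$, and so $\sum_jf_{\theta_j}f_{\theta_j}^*\succeq\frac m2(C-\lambda I)$. This inequality extends to all of $L^2(\mu)$. Every $\psi$ with $|\psi|\le1$ that satisfies Equation~\ref{eq:visible} then has
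\begin{equation}
\sum_j\langle\psi,f_{\theta_j}\rangle^2\ge\frac m{4T}\ge1.
\label{eq:seen}
\end{equation}

Finally, we write the $L^1$ norm as a supremum over $|\psi|\le1$ and apply the minimax theorem~\cite{fan1953}:
\begin{equation}
\min_{\|\alpha\|_2\le1}\Big\|f-\sum_j\alpha_jf_{\theta_j}\Big\|_1=\sup_{|\psi|\le1}\bigg[\langle\psi,f\rangle-\Big(\sum_j\langle\psi,f_{\theta_j}\rangle^2\Big)^{1/2}\bigg].
\end{equation}
If $\langle\psi,f\rangle<2\epsilon$, the bracket is less than $2\epsilon$. Otherwise it is at most $0$, by Equation~\ref{eq:seen} and $\langle\psi,f\rangle\le1$. The failure event does not depend on $f$, so the bound holds for all detected functions at once.
\end{proof}

\twocolumngrid

\end{document}
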